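# THE ARITHMETIC RANK OF JOINTLY SPARSE VECTORS: THEORY AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous set of vectors with $K$ common non-zero locations can be recovered from linear measurements through one finite sparse problem. The best known sufficient condition on the Kruskal-rank of the sampling matrix is that it be at least $2K-r+1$, where $r$ is the rank of the set. We show that $r$ can be replaced by the arithmetic rank $\rho\ge r$, the dimension spanned by the component functions over a field containing the matrix entries. We then consider matrices whose entries are integer polynomials in one known number, which up to scale include all rational and multi-coset matrices. For every such matrix of Kruskal-rank at least $K+1$, every support and almost all amplitudes, we recover the support with polynomially many exact arithmetic operations, even when $r=1$. If the known number is a root of unity and the amplitudes are random, polynomially many correct bits of the data suffice with high probability. We apply the method to multi-band signals and to the multiple-measurement-vectors problem.

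*Index Terms*— Joint sparsity prior, lattice reduction, multiband sampling, multiple-measurement vector (MMV), rank awareness.

## 1. INTRODUCTION

Sampling below the Nyquist rate moves effort from the converter to the reconstruction stage. When a signal occupies a few unknown frequency bands, this stage faces infinitely many underdetermined systems whose solutions have $K$ common non-zero locations. Mishali and Eldar [1, Theorem 2] showed that one finite multiple-measurement-vectors (MMV) problem identifies these locations, provided that the Kruskal-rank $\sigma(\mathbf A)$ of the sampling matrix is at least $2K$. Finding a sparsest solution, however, is NP-hard in general [2].

Later work relies on the rank $r$ of the solution set. The condition $\sigma(\mathbf A)\ge 2K-r+1$ is sufficient [3],[4], and it is the best possible in terms of $r$ [5]. Under it, the support is found by a search over about $n^{K-r}$ sets, where $n$ is the vector length [5]. For $r=K$ this is the MUSIC method, which needs only $\sigma(\mathbf A)\ge K+1$ [6]. Efficient methods for smaller ranks have guarantees under further hypotheses, such as restricted isometry or Gaussian entries [7]–[9]. Exhaustive search succeeds with $\sigma(\mathbf A)\ge K+1$ for almost all signals, and Kim and Chung [10] ask whether a tractable method can reach this bound.

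In this paper, we measure rank over a field $\mathbb F$ that contains the entries of $\mathbf A$. The resulting arithmetic rank $\rho$ satisfies $r\le\rho\le K$. For countable $\mathbb F$ it equals $K$ for almost all amplitudes, whatever the value of $r$. We prove that $\sigma(\mathbf A)\ge 2K-\rho+1$ suffices, for every complex matrix and every solution set.

Our main contribution is to make the larger rank available to the decoder, when the entries of $\mathbf A$ are integer polynomials in one known number. In polynomially many exact operations, we transform the finite problem into an equivalent one whose rank is at least $\rho$ whenever $\sigma(\mathbf A)\ge K$. The search drops from $n^{K-r}$ to $n^{K-\rho}$ sets, and it disappears for almost all amplitudes. This answers the question of [10] for these matrices, with no randomness or conditioning assumption on $\mathbf A$ or on the support. The price is precision: our guarantee with inexact data tolerates only exponentially small errors.

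Several ingredients are borrowed. The rank of an error over a subfield underlies the decoding of interleaved codes over finite fields [11]. Finding a hidden integer subspace from a generic combination of its vectors is the orthogonal lattice idea of Nguyen and Stern [12]. Small integer relations among real numbers are treated in [13],[14]. Lattice methods have been applied to regression with coefficients in a known discrete set [15], whereas our coefficients range over a continuum. To our knowledge, the recovery guarantees below are new.

Section 2 defines the arithmetic rank and treats uniqueness. Section 3 develops the transformation. Sections 4 and 5 apply it to multi-band signals and to MMV.

## 2. JOINT SPARSITY AND ARITHMETIC RANK

### 2.1. Problem formulation

Let $\mathbf A$ be a known complex $m\times n$ matrix with columns $\mathbf a_j$, where $m<n$. We observe

$$\mathbf y(\lambda)=\mathbf A\bar{\mathbf x}(\lambda),\qquad\lambda\in\Lambda .$$

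The components $\bar x_j$ belong to $L^2(\Lambda)$, and functions that agree almost everywhere are identified. The support is $S=\{j:\bar x_j\ne0\}$, and $K=|S|\ge1$. The Kruskal-rank $\sigma(\mathbf A)$ is the largest number such that any that many columns are independent. We write $\mathbf A_J$ for the columns indexed by $J$, and $\mathcal R(\cdot)$ for the range.

The finite problem of [1] is

$$\mathbf V=\mathbf A\mathbf U,\qquad\text{where}\quad \mathbf V\mathbf V^H=\mathbf Q=\int_\Lambda\mathbf y(\lambda)\mathbf y^H(\lambda)\,d\lambda. \tag{1}$$

A solution is sparsest if it has the fewest non-zero rows. For every $\mathbf u\in\mathbb C^m$,

$$\|\mathbf u^T\mathbf y\|_{L^2}^2=\mathbf u^T\mathbf Q\,\overline{\mathbf u}=\|\mathbf u^T\mathbf V\|^2. \tag{2}$$

Call $J$ *feasible* if $\mathcal R(\mathbf V)\subseteq\mathcal R(\mathbf A_J)$. By (2), this holds exactly when $\mathbf y(\lambda)\in\mathcal R(\mathbf A_J)$ almost everywhere. In particular, $S$ is feasible.

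If $\mathbf A_S$ has rank $K$, then $\bar{\mathbf x}_S=\mathbf A_S^\dagger\mathbf y$, so it suffices to find $S$. In this case (1) has exactly one solution $\bar{\mathbf U}$ that vanishes outside $S$. By (2), its $j$th row has norm $\|\bar x_j\|$, so its support is $S$.

### 2.2. Uniqueness

Fix a subfield $\mathbb F\subseteq\mathbb C$ containing the entries of $\mathbf A$.

**Definition 1** *The arithmetic rank $\rho$ is the dimension over $\mathbb F$ of the $\mathbb F$-linear span of the functions $\bar x_j$, $j\in S$.*

The usual rank $r$ is the corresponding dimension over $\mathbb C$, so $r\le\rho\le K$. Define

$$\mathcal N=\{\mathbf u\in\mathbb F^m:\mathbf u^T\mathbf V=0\},\qquad \mathcal W=\{\mathbf w\in\mathbb C^m:\mathbf u^T\mathbf w=0\ \ \forall\,\mathbf u\in\mathcal N\}.$$

**Lemma 1** *For every feasible $J$, we have $\mathcal R(\mathbf V)\subseteq\mathcal W\subseteq\mathcal R(\mathbf A_J)$. If $\mathbf A_S$ has rank $K$, then $\dim\mathcal W=\rho$. If $\rho=K$, then $\mathcal W=\mathcal R(\mathbf A_S)$.*

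*Proof.* The first inclusion is immediate. The left null space of $\mathbf A_J$ has a basis in $\mathbb F^m$. For feasible $J$ this basis lies in $\mathcal N$, which gives the second inclusion.

By (2), $\mathcal N$ is the preimage under $\mathbf u\mapsto\mathbf A_S^T\mathbf u$ of

$$\{\boldsymbol\gamma\in\mathbb F^K:\boldsymbol\gamma^T\bar{\mathbf x}_S=0\},$$

which has codimension $\rho$. If $\mathbf A_S$ has rank $K$, the map is onto $\mathbb F^K$, so $\mathcal N$ has codimension $\rho$. Vectors of $\mathbb F^m$ that are independent over $\mathbb F$ are independent over $\mathbb C$, and hence $\dim\mathcal W=\rho$. If $\rho=K$, then $\mathcal N$ is the left null space of $\mathbf A_S$ over $\mathbb F$, and the last claim follows. ∎

**Theorem 1** *If $\sigma(\mathbf A)\ge2K-\rho+1$, then $\bar{\mathbf U}$ is the only solution of (1) with at most $K$ non-zero rows.*

*Proof.* Write $\sigma=\sigma(\mathbf A)$. Since $\sigma\ge K+1$, Lemma 1 gives $\dim\mathcal W=\rho$. Let $\mathbf U$ be a solution with support $J$, where $|J|\le K$. If $|S\cup J|>\sigma$, then $\mathbf A_{S\cup J}$ has rank at least $\sigma$, and

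$$\rho\le\dim\big(\mathcal R(\mathbf A_S)\cap\mathcal R(\mathbf A_J)\big)\le2K-\sigma,$$

a contradiction. Thus the columns of $\mathbf A_{S\cup J}$ are independent, and $\mathbf U=\bar{\mathbf U}$. ∎

Since $\rho\ge r\ge1$, Theorem 1 contains the conditions of [1],[3],[4]. The construction of [5] adapts to show that it is sharp for every pair $(r,\rho)$.

**Proposition 1** *Let $\mathbb F$ be countable, $1\le r\le\rho\le K\le\sigma(\mathbf A)\le2K-\rho<n$, and $\dim L^2(\Lambda)\ge r$. Then the conclusion of Theorem 1 fails for some solution set with parameters $K,r,\rho$.*

*Proof.* Take a null vector $\mathbf v\in\mathbb F^n$ of $\mathbf A$ with exactly $\sigma(\mathbf A)+1$ non-zero entries. Choose disjoint sets $S_0,S_1,S_2$ of sizes $\rho-1$, $K-\rho+1$, $K-\rho+1$ whose union contains the support of $\mathbf v$, with $S_1$ inside that support.

Let $\phi_1,\dots,\phi_r$ be independent over $\mathbb C$. For $r<l\le\rho$ put $\phi_l=t^{l-r}\phi_1$, with $t$ transcendental over $\mathbb F$. Let $\bar{\mathbf x}$ have components $\phi_2,\dots,\phi_\rho$ on $S_0$, components $v_j\phi_1$ on $S_1$, and zeros elsewhere. It has the required parameters. The solution set $\bar{\mathbf x}-\mathbf v\phi_1$ gives the same data and vanishes outside $S_0\cup S_2$. Hence this set of size $K$, which differs from $S$, is feasible. ∎

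## 3. RANK-RAISING TRANSFORMATION

### 3.1. Main result

From here on we make the following assumption.

**(A)** *There is a known $\theta\in\mathbb C$ such that $\mathbf A_{ij}=p_{ij}(\theta)$. Each $p_{ij}$ is a known integer polynomial of degree less than $\nu$, and the absolute values of its coefficients sum to at most an integer $\kappa\ge1$. We take $\mathbb F=\mathbb Q(\theta)$.*

A common scale factor in $\mathbf A$ is immaterial. Thus (A) covers rational matrices ($\theta=1$), complex matrices stored in finite precision ($\theta=\mathrm i$), and submatrices of the discrete Fourier transform. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. Bit complexity is treated in Section 3.3.

**Theorem 2** *Under (A), a deterministic algorithm computes from $\mathbf Q$, in $\mathrm{poly}(m,\nu,\log\kappa)$ operations, a matrix $\mathbf V'$ such that*

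$$\mathcal W\subseteq\mathcal R(\mathbf V')\subseteq\mathcal R(\mathbf A_J)\quad\text{for every feasible }J. \tag{3}$$

*It does not use $K$, $r$ or $\rho$. Moreover:*

1. *The system $\mathbf V'=\mathbf A\mathbf U$ has the same feasible sets as (1). If $\sigma(\mathbf A)\ge K$, then $\operatorname{rank}\mathbf V'\ge\rho$.*
2. *If $\rho=K$, then $\mathcal R(\mathbf V')=\mathcal R(\mathbf A_S)$. Whenever this equality holds, any maximal independent set of columns indexed by*
$$\hat S=\{j:\mathbf a_j\in\mathcal R(\mathbf V')\}$$
*gives a feasible set of minimum size, and $\hat S=S$ if $\sigma(\mathbf A)\ge K+1$.*
3. *If $\sigma(\mathbf A)\ge2K-\rho+1$, then $S$ is found in $n^{K-\rho}\,\mathrm{poly}(n,\nu,\log\kappa)$ operations.*

Finitely many operations cannot decide whether arbitrary real numbers are rationally independent, so we do not compute $\mathcal W$ itself. It is enough to capture the elements of $\mathcal N$ that arise from minors of $\mathbf A$.

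### 3.2. Proof of Theorem 2

Put

$$D=m^2\nu,\qquad R_0=(m\kappa)^m,\qquad R_1=2^DR_0,\qquad M=DR_1 .$$

For $\mathbf c=(c_{il})\in\mathbb R^D$, with $1\le i\le m$ and $0\le l<m\nu$, define

$$\mathbf u(\mathbf c)_i=\sum_l c_{il}\theta^l,\qquad P(\mathbf c)=\mathbf u(\mathbf c)^T\mathbf Q\,\overline{\mathbf u(\mathbf c)} .$$

The real quadratic form $P$ is positive semi-definite and is computed from $\mathbf Q$. Call $\mathbf c\in\mathbb Z^D$ a *short relation* if $P(\mathbf c)=0$ and $\|\mathbf c\|\le R_0$.

**Lemma 2** *For feasible $J$, the left null space of $\mathbf A_J$ is spanned by vectors $\mathbf u(\mathbf c)$ with $\mathbf c$ a short relation.*

*Proof.* Let $k$ be the rank of $\mathbf A_J$. We may assume $0<k<m$. Fix a non-singular $k\times k$ submatrix of $\mathbf A_J$. Adjoining any further row gives a $(k+1)\times k$ matrix. Its signed maximal minors, padded with zeros, form a left null vector of $\mathbf A_J$ that is non-zero at the adjoined row. These $m-k$ vectors are independent.

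Each minor is the value at $\theta$ of an integer polynomial of degree less than $m\nu$, whose coefficients have absolute sum at most $k!\kappa^k$. So each vector equals some $\mathbf u(\mathbf c)$ with $\|\mathbf c\|\le(k+1)!\kappa^k\le R_0$. Feasibility and (2) give $P(\mathbf c)=0$. ∎

We use the LLL theorem [16], in its Gram-matrix form [17, Sec. 2.6]. Given a lattice basis and a rational positive definite quadratic form $G$, it produces in polynomial bit complexity a basis $\mathbf b_1,\dots,\mathbf b_d$ of the same lattice with

$$G(\mathbf b_i)\le2^{k-1}G(\mathbf b_k^*),\qquad 1\le i\le k\le d. \tag{4}$$

Here $\mathbf b_k^*$ are the Gram–Schmidt vectors with respect to $G$.

**Lemma 3** *Let $\mathcal L\subseteq\mathbb Z^D$ be a lattice, given by a basis, that contains all short relations. Let $\beta>0$, and let $\eta>0$ be rational. Suppose we are given a rational quadratic form $\tilde P$ with $|\tilde P(\mathbf c)-P(\mathbf c)/\beta|\le\eta\|\mathbf c\|^2$ on the real span of $\mathcal L$. Then in polynomial bit complexity we can find independent $\mathbf b_1,\dots,\mathbf b_k\in\mathcal L$ whose integer span contains all short relations, with*

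$$\|\mathbf b_i\|\le R_1,\qquad P(\mathbf b_i)/\beta\le\eta R_1^2 .$$

*Proof.* Let $G(\mathbf c)=2\|\mathbf c\|^2+\tilde P(\mathbf c)/\eta$. Then

$$\|\mathbf c\|^2+\frac{P(\mathbf c)}{\beta\eta}\le G(\mathbf c)\le3\|\mathbf c\|^2+\frac{P(\mathbf c)}{\beta\eta}. \tag{5}$$

Reduce $\mathcal L$ with respect to $G$. Let $k$ be the largest index with $G(\mathbf b_k^*)\le3R_0^2$, or $k=0$ if there is none. For $i\le k$, (4) gives $G(\mathbf b_i)\le3\cdot2^{D-1}R_0^2\le R_1^2$. Both bounds now follow from (5).

Expand a non-zero short relation $\mathbf c$ in the reduced basis, and let $l$ be the last index with a non-zero coefficient. That coefficient is an integer, so $G(\mathbf b_l^*)\le G(\mathbf c)\le3R_0^2$. Hence $l\le k$. ∎

A vector may come arbitrarily close to being a relation without being one. We deal with this by rescaling and repeating. Results of this kind appear in [13],[14], and we prove the version that we need.

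**Lemma 4** *In $\mathrm{poly}(D,\log R_0)$ operations we can find $\mathbf b_1,\dots,\mathbf b_k\in\mathbb Z^D$ with $\|\mathbf b_i\|\le R_1$ and $P(\mathbf b_i)=0$, whose integer span contains all short relations.*

*Proof.* We maintain a matrix $\mathbf B$ with independent integer columns $\mathbf b_i$ of norm at most $R_1$, whose integer span contains all short relations. Initially $\mathbf B=\mathbf I$. Any such matrix has $\det(\mathbf B^T\mathbf B)\ge1$ and $\|\mathbf B\|\le M$, so

$$\|\boldsymbol\alpha\|\le M^{D-1}\|\mathbf B\boldsymbol\alpha\|\quad\text{for all real }\boldsymbol\alpha. \tag{6}$$

Stop if $\mathbf B$ has no columns or if $\beta=\max_iP(\mathbf b_i)$ is zero. Otherwise, the Gram matrix of $P/\beta$ in the basis $\mathbf B$ has entries in $[-1,1]$. Put $\eta=M^{-2D-3}$. Approximate each entry by a dyadic rational to within $\eta M^{-2D}$, using $O(D\log M)$ bisection steps. By (6), the resulting form meets the hypothesis of Lemma 3. Replace $\mathbf B$ by the output $\mathbf B'$ of that lemma.

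We claim that $\mathbf B'$ has fewer columns than $\mathbf B$. If not, the two have the same real span. A column $\mathbf b$ of $\mathbf B$ with $P(\mathbf b)=\beta$ then equals $\mathbf B'\boldsymbol\alpha$, where $\|\boldsymbol\alpha\|\le M^D$ by (6). Since $\sqrt P$ is a seminorm,

$$1=\sqrt{P(\mathbf b)/\beta}\le\sqrt D\,M^D\sqrt\eta\,R_1\le M^{-1/2}<1,$$

which is impossible. So there are at most $D$ rounds, and each applies LLL to rationals with $O(D\log M)$ bits. ∎

*Proof of Theorem 2.* With the output of Lemma 4, let the columns of $\mathbf V'$ be a basis of

$$\{\mathbf w\in\mathbb C^m:\mathbf u(\mathbf b_i)^T\mathbf w=0,\ 1\le i\le k\}.$$

Each $\mathbf u(\mathbf b_i)$ lies in $\mathcal N$, which gives the first inclusion in (3). By Lemma 2, these vectors span a space containing the left null space of every feasible $\mathbf A_J$. This gives the second inclusion. Part 1 follows from (3) and Lemma 1.

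For part 2, the equality follows from Lemma 1 and (3) with $J=S$. When it holds, every feasible $J$ has $|J|\ge\operatorname{rank}\mathbf A_S$. A maximal independent set of columns from $\hat S\supseteq S$ spans $\mathcal R(\mathbf A_S)$ and attains this size. If $\sigma(\mathbf A)\ge K+1$, no column outside $S$ lies in $\mathcal R(\mathbf A_S)$.

For part 3 we apply the search of [5] to $\mathbf V'$, whose rank is $r'\ge\rho$. For $t=0,1,\dots$ and each index set $I$ of size $t$, form

$$J_I=\{j:\mathbf a_j\in\mathcal R([\mathbf V',\mathbf A_I])\}.$$

Stop when $J_I$ is feasible and $|J_I|\le r'+t$. Some $I\subseteq S$ of size $K-r'$ completes $\mathbf V'$ to a basis of $\mathcal R(\mathbf A_S)$, and for it $J_I=S$. The search therefore stops with $t\le K-r'$. Its output is feasible and has size at most $K$, so it equals $S$ by Theorem 1. ∎

### 3.3. Generic amplitudes and finite precision

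Fix an arbitrary solution set $\mathbf x^\circ$ with support $S$, and let

$$\bar x_j=g_jx_j^\circ,\qquad j\in S.$$

Non-zero gains $g_j$ do not change $r$, so they are of no help to MUSIC. The decoder need not know them in order to find $S$.

**Corollary 1** *Under (A), $\mathcal R(\mathbf V')=\mathcal R(\mathbf A_S)$ for almost every $\mathbf g\in\mathbb R^K$. The same holds for $g_j=z^j$, for all but finitely many $z\in\mathbb C$. In either case, if $\sigma(\mathbf A)\ge K+1$, then $S$ is found in $\mathrm{poly}(n,\nu,\log\kappa)$ operations.*

*Proof.* Consider the finitely many $\mathbf c\in\mathbb Z^D$ with

$$\|\mathbf c\|\le R_1,\qquad\boldsymbol\gamma=\mathbf A_S^T\mathbf u(\mathbf c)\ne0. \tag{7}$$

For each one, pick $j\in S$ with $\gamma_j\ne0$ and define

$$h=\frac{\langle\boldsymbol\gamma^T\bar{\mathbf x}_S,\,x_j^\circ\rangle}{\|x_j^\circ\|}=\sum_{l\in S}h_lg_l. \tag{8}$$

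Then $|h|^2\le P(\mathbf c)$, and $h_j=\gamma_j\|x_j^\circ\|\neq0$. So $h$ is a non-zero linear form in $\mathbf g$, or a non-zero polynomial in $z$. Outside the zero sets of these finitely many functions, no $\mathbf b_i$ of Lemma 4 satisfies (7). Hence every $\mathbf u(\mathbf b_i)$ annihilates $\mathbf A_S$, and $\mathcal R(\mathbf A_S)\subseteq\mathcal R(\mathbf V')$. Now use (3) and part 2 of Theorem 2. ∎

The next result shows that exact data are not required.

**Theorem 3** *Assume (A) with $\theta=e^{2\pi\mathrm i/\nu}$. Let $\sigma(\mathbf A)\ge K+1$, let $0<\xi\le1$ satisfy $\xi\le\|x_j^\circ\|$ for all $j\in S$, and let $0<\delta<1$. Suppose that the gains are independent and uniform on $[1,2]$, or that $g_j=z^j$ with $z$ uniform on the unit circle. There is*

$$q_0=O\big(nD(D+m\log(m\kappa))+n\log(n/\delta)+\log(1/\xi)\big)$$

*such that the following holds with probability at least $1-\delta$. Given any integer $q\ge q_0$ and any Hermitian $\tilde{\mathbf Q}$ with rational real and imaginary parts and $\|\tilde{\mathbf Q}-\mathbf Q\|\le2^{-q}$, a deterministic algorithm returns $S$. Its bit complexity is polynomial in $q$, $\nu$ and the input length.*

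*Proof.* Since $|\theta|=1$, we have $\|\mathbf u(\mathbf c)\|^2\le D\|\mathbf c\|^2$. From $\tilde{\mathbf Q}$ and rounded powers of $\theta$ we thus obtain a rational form $\tilde P$ as in Lemma 3, with $\mathcal L=\mathbb Z^D$, $\beta=1$ and $\eta=2D\,2^{-q}$. Apply that lemma once and return

$$\{j:\mathbf u(\mathbf b_i)^T\mathbf a_j=0\text{ for all }i\}.$$

The tests are carried out exactly, by division by the $\nu$th cyclotomic polynomial. By Lemma 2 and $\sigma(\mathbf A)\ge K+1$, the output is contained in $S$. It equals $S$ if every $\mathbf c$ satisfying (7) has $P(\mathbf c)>\eta R_1^2$.

Fix such a $\mathbf c$, with $j$ and $h$ as in (8). The number $\gamma_j$ is a non-zero algebraic integer. It has at most $\nu$ conjugates, each of modulus at most $\kappa\|\mathbf c\|_1\le\kappa M$, and their product is a non-zero integer. Therefore

$$|h_j|\ge a:=\xi(\kappa M)^{-\nu}.$$

We claim that for $0<\varepsilon\le1/2$,

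$$\Pr\{|h|<a(\varepsilon/2)^n\}\le n\varepsilon. \tag{9}$$

For independent gains, condition on all gains except $g_j$. The values of $g_j$ with $|h|<a\varepsilon/2$ lie in an interval of length $\varepsilon$, which proves (9).

For $g_j=z^j$, write $h=h_*\prod_i(z-\zeta_i)$, with at most $n$ factors. Put $\mu=|h_*|\prod_i\max(1,|\zeta_i|)$. By Vieta's formulas every coefficient of $h$ is at most $2^n\mu$ in modulus, so $\mu\ge2^{-n}a$. On the unit circle,

$$|h|=\mu\prod_i|z-\zeta_i'|,$$

where $\zeta_i'=\zeta_i$ if $|\zeta_i|\le1$ and $\zeta_i'=1/\overline{\zeta_i}$ otherwise. Each event $|z-\zeta_i'|<\varepsilon$ has probability at most $\varepsilon$. Outside these events $|h|\ge2^{-n}a\varepsilon^n$, which again proves (9).

At most $(3R_1)^D$ vectors satisfy (7). Take $\varepsilon=\delta/(n(3R_1)^D)$. With probability at least $1-\delta$, all of them have $P(\mathbf c)\ge a^2(\varepsilon/2)^{2n}$. This exceeds $\eta R_1^2$ once

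$$q>\log_2(2DR_1^2)+2\log_2(1/a)+2n\log_2(2/\varepsilon),$$

and the right-hand side has the stated order. ∎

Additive noise $\mathbf e(\lambda)$ changes $\mathbf Q$ by at most $2\|\mathbf y\|\|\mathbf e\|+\|\mathbf e\|^2$, in terms of $L^2$ norms. Theorem 3 therefore also covers arbitrary noise of correspondingly small norm. It is a complexity statement, and it does not give robustness at practical noise levels.

## 4. APPLICATION: MULTI-BAND SIGNALS

### 4.1. Formulation

Let $x(t)$ have finite energy, with spectrum $X(f)$ supported on at most $N$ unknown bands in $[0,1/T]$, each of width at most $B$. A multi-coset sampler keeps $p<L$ of every $L$ Nyquist samples, at offsets $c_1,\dots,c_p$. As in [1], the spectra of the sample sequences satisfy $\mathbf y(f)=\mathbf A\mathbf x(f)$ on $[0,1/(LT))$, where

$$x_k(f)=X\Big(f+\frac{k}{LT}\Big),\qquad\mathbf A_{ik}=\frac1{LT}e^{2\pi\mathrm i c_ik/L},\qquad 0\le k<L.$$

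The pattern is universal if $\sigma(\mathbf A)=p$. For prime $L$ every pattern is universal, by Chebotarev's theorem [18].

### 4.2. Spectrum-blind reconstruction

The gains of Section 3.3 need no extra hardware, because the starting time of the sampler supplies them.

**Theorem 4** *Let the pattern be universal, with*

$$p\ge N(\lceil BLT\rceil+1)+1.$$

*For every signal as above and all but finitely many $\tau\in[0,LT)$, the samples of $x(t+\tau)$ determine its occupied spectral slices through $\mathrm{poly}(L)$ operations on $\mathbf Q$. The signal $x(t+\tau)$ is then recovered exactly by $\mathbf A_S^\dagger$. The decoder does not need $\tau$.*

*Proof.* Up to scale, (A) holds with $\theta=e^{2\pi\mathrm i/L}$, $\nu=L$ and $\kappa=1$. Each band overlaps at most $\lceil BLT\rceil+1$ slices in positive measure, so $\sigma(\mathbf A)=p\ge K+1$. The shift multiplies $x_k(f)$ by $e^{2\pi\mathrm if\tau}z^k$, where $z=e^{2\pi\mathrm i\tau/(LT)}$. The first factor is common to all slices and has modulus one, so it does not affect $\mathbf Q$. Apply Corollary 1. ∎

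For uniformly random $\tau$, Theorem 3 gives the finite-precision version.

When $L\le1/(BT)$, Theorem 4 uses $2N+1$ cosets, compared with $4N$ and a general sparsest-solution search in [1]. With the least admissible $p$, the average rate is below $NB+(2N+1)/(LT)$, which tends to $NB$ as $L$ grows. MUSIC [6] attains such rates when $r=K$. Theorem 4 also covers rank-deficient signals, such as copies of one waveform on carriers separated by multiples of $1/(LT)$.

The exceptional shifts depend on the signal. There is therefore no conflict with the rate $2NB$ that a fixed blind sampler needs in order to recover all signals [19].

## 5. APPLICATION: MMV

For finite $\Lambda$ the model is $\mathbf Y=\mathbf A\bar{\mathbf X}$. In this case the transformation needs no condition on the Kruskal-rank to find a sparsest solution.

**Corollary 2** *Let $\mathbf A$ satisfy (A), and fix any support $S$ and any number $\ell\ge1$ of columns. For almost every real or complex $\bar{\mathbf X}$ supported on $S$, a sparsest solution of $\mathbf Y=\mathbf A\mathbf X$ is found in $\mathrm{poly}(n,\ell,\nu,\log\kappa)$ operations. If $\sigma(\mathbf A)\ge K+1$, that solution is $\bar{\mathbf X}$.*

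*Proof.* The field $\mathbb Q(\theta)$ is countable. For each non-zero $\boldsymbol\gamma\in\mathbb F^K$, the equation $\boldsymbol\gamma^T\bar{\mathbf X}_S=0$ defines a null set. Hence $\rho=K$ almost everywhere, and part 2 of Theorem 2 applies. ∎

For example, take $\mathbf a_j=(1,j,j^2)^T$ and the single vector $\mathbf y=\mathbf a_1+\sqrt2\,\mathbf a_3$. Here $\sigma(\mathbf A)=3$, $K=2$ and $r=1$, so the conditions of [1],[3] fail, but $\rho=2$. The relation $3y_1-4y_2+y_3=0$ yields the polynomial $3-4j+j^2$, whose roots are the support.

Corollary 2 is consistent with NP-hardness [2]. It leaves the matrix and the support arbitrary, but excludes a null set of amplitudes.

## 6. CONCLUSIONS

We showed that the continuous-to-finite reduction succeeds under $\sigma(\mathbf A)\ge2K-\rho+1$, where $\rho$ is the arithmetic rank. For matrices whose entries are integer polynomials in one known number, the finite problem can be transformed efficiently so as to expose this rank. A Kruskal-rank of $K+1$ then gives polynomial-time recovery for almost all amplitudes, at every ordinary rank. We do not know an efficient transformation for matrices with many unrelated transcendental entries, nor how far the precision in Theorem 3 can be reduced.
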